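\documentclass[conference,onecolumn,english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Optimal Separation Constant for Preconditioned Spike Deconvolution Is $1/2$ for Real Point Spread Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spike deconvolution asks for the locations and amplitudes of point sources blurred by a known point spread function (PSF) $g$. Gabet, Kalra, Ferreira Da Costa and Lee state that preconditioned gradient descent (PGD) converges locally when the separation $\Delta$ exceeds $\frac23\rho_{g'}$, where $\rho_{g'}$ is the normalized total variation of the power spectral density of $g'$. We determine how far the constant $\frac23$ can be lowered. For a real PSF and $\delta=1-\frac12\rho_{g'}/\Delta>0$, the normalized information on the locations is at least $\delta^4/64$, for any number of spikes. It is at least $\delta$ if also $\Delta\ge7\rho_g$. Examples show that the second bound is exact in the worst case. They also show that, below the constant $\frac12$, the preconditioner can be undefined at the ground truth for all amplitudes and any number of snapshots. Our bounds give local convergence of PGD at low noise for real PSFs with $\Delta>\frac12\max(\rho_g,\rho_{g'})$. For complex PSFs, the threshold for the existence of the preconditioner is $1$, and no constant gives a uniform bound on the normalized information.
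\end{abstract}

\section{Introduction}

Radar, microscopy and channel estimation all require locating a few point sources from blurred and noisy data. When the blur is known, one can refine a first estimate by minimizing a non-linear least squares loss. Both the convergence of the refinement and its sensitivity to noise depend on the conditioning of the Jacobian of the model, which deteriorates as the sources approach each other.

Beurling--Selberg approximation~\cite{vaaler} controls such conditioning independently of the number of sources. Moitra~\cite{moitra} used it to find the sharp separation threshold for Vandermonde matrices. For a general point spread function (PSF), it leads to separation conditions that involve only the total variation of the power spectral density. We study the best constant in these conditions.

\subsection{Contributions, Prior Art, and Organization of the Paper}

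Gabet, Kalra, Ferreira Da Costa and Lee~\cite[Theorem~1]{source} state a local convergence guarantee for preconditioned gradient descent (PGD) under the condition $\Delta>\frac23\rho_{g'}$. Their noise amplification factor is
\begin{equation}\label{eq:old}
\big(TE_{g'}(1-\tfrac23\rho_{g'}\Delta^{-1})\big)^{-1/2},
\end{equation}
in notation recalled below. Their work builds on the extremal functions of~\cite{mitra,second}; see also~\cite{weighted}. The constant $\frac23$ persists in the recent analysis of variable projection by Kalra, Ferreira Da Costa and Lee~\cite{varpro}. That paper assumes a real PSF and $\Delta>\frac23\kappa^2\max(\rho_g,\rho_{g'},\rho_{g''})$, where $\kappa\ge1$ measures the dynamic range.

We prove three results about this constant.
\begin{itemize}
\item For real PSFs, the separation threshold for a uniformly stable linearized location problem is exactly $\frac12\rho_{g'}$. Additional snapshots cannot lower it.
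\item For real PSFs with $\Delta\ge7\rho_g$, the optimal factor at high signal-to-noise ratio (SNR) is \eqref{eq:old} with $\frac12$ in place of $\frac23$. PGD attains it locally, and no estimator does better in the worst case.
\item For complex PSFs, the threshold for the existence of the preconditioner is $\rho_{g'}$. Hence \cite[Theorem~1]{source} does not hold for complex PSFs.
\end{itemize}

The positive results reduce to inequalities for exponential sums with derivative terms on two symmetric frequency bands. A single band must have length $2/\Delta$ to determine both amplitudes and displacements. We show that two symmetric bands of any length above $1/\Delta$ suffice, \emph{wherever they are placed}. The proof averages over all filters that annihilate the spikes, that is, over the noise subspace of MUSIC~\cite{schmidt}. It also uses a modulation in the spirit of Haraux~\cite{haraux}. For the exact factor, we extend Selberg's minorant of an interval to a $2\times2$ matrix minorant whose location entry is still Selberg's function.

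Section~\ref{sec:pgd} states the stability bounds and their consequence for PGD. Section~\ref{sec:lower} gives the matching examples, and Section~\ref{sec:conclusion} describes what remains open. The proofs are in the appendices.

\subsection{Notation and Definitions}

Bold letters denote vectors and matrices. We write $\norm{\cdot}$ for the Euclidean, operator or $L_2$ norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\dagger$ for the pseudo-inverse. The all-one vector is $\bm1$, the indicator of a set $I$ is $\one_I$, and $x_+=\max(x,0)$. The total variation of a function $w$ on $\mathbb R$ is $\TV(w)$. The Fourier transform is $\widehat g(f)=\int g(t)e^{-2i\pi ft}dt$.

\subsection{Problem Formulation}

We use the model of~\cite{source}. Fix $T>0$ and an odd $N$, and let $J_N=(-\frac N{2T},\frac N{2T})$ and $\Omega=J_N\cap\frac1T\mathbb Z$. For a PSF $g\in L_1(\mathbb R)$ and $\bm\tau\in\mathbb R^r$, define matrices with rows indexed by $f\in\Omega$:
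\[
\bm G=\diag(\widehat g(f)),\qquad \bm\Lambda=\diag(-2i\pi f),\qquad
\bm V_{\bm\tau}=[e^{-2i\pi f\tau_j}]_{f,j},\qquad \bm D_{\bm\tau}=\bm G\bm\Lambda\bm V_{\bm\tau}.
\]
The $L$ snapshots form the matrix
\[
\bm Y=\mathcal A(\bm\theta^\star)+\bm Z,\qquad \mathcal A(\bm\theta)=\bm G\bm V_{\bm\tau}\bm A,\qquad \bm\theta=(\bm A,\bm\tau)\in\mathbb C^{r\times L}\times\mathbb R^r .
\]
The noise $\bm Z$ is arbitrary. The rows of $\bm A^\star$ have norms $u_j\ge u_{\min}>0$. We write $\bm V,\bm D$ for the matrices at $\bm\tau^\star$.

Let $\bm J_k$ and $\bm J_\star$ be the real-linear differentials of $\mathcal A$ at $\bm\theta_k$ and $\bm\theta^\star$. PGD multiplies the gradient of $\frac12\norm{\mathcal A(\bm\theta)-\bm Y}_F^2$ by the inverse Gram matrix of $\bm J_k$. With the locations kept real, this is the Gauss--Newton iteration
\begin{equation}\label{eq:pgd}
\bm\theta_{k+1}=\bm\theta_k-\bm J_k^\dagger\big(\mathcal A(\bm\theta_k)-\bm Y\big).
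\end{equation}
The preconditioner exists exactly when $\bm J_k$ is injective.

\subsection{Problem Conditioning and Critical Metrics}

Let $\Delta$ be the least distance modulo $T$ between two true locations, with $\Delta=T$ if $r=1$. We assume throughout that $w=|\widehat g|^2\one_{J_N}$ is non-zero and has bounded variation. For $k=0,1,2$, put
\[
E_{g^{(k)}}=\int(2\pi f)^{2k}w(f)\,df,\qquad
\rho_{g^{(k)}}=\frac{\TV\big((2\pi f)^{2k}w\big)}{E_{g^{(k)}}},
\]
and let $\rho=\max(\rho_g,\rho_{g'},\rho_{g''})$. The known weighted large sieve inequality (see~\cite{second,weighted} and the end of Appendix~\ref{app:main}) reads
\begin{equation}\label{eq:sieve}
1-\frac{\rho_{g^{(k)}}}{2\Delta}\le\frac{\norm{\bm G\bm\Lambda^k\bm V\bm c}^2}{TE_{g^{(k)}}\norm{\bm c}^2}\le1+\frac{\rho_{g^{(k)}}}{2\Delta}.
\end{equation}
It treats amplitudes and locations separately. It does not exclude that a change of amplitudes cancels a displacement. That possibility is measured by the \emph{normalized location information}
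\begin{equation}\label{eq:lambda}
\lambda=\min_{\bm a,\bm b\in\mathbb C^r,\ \bm b\ne\bm0}\frac{\norm{\bm G\bm V\bm a+\bm D\bm b}^2}{TE_{g'}\norm{\bm b}^2}.
\end{equation}
Since $\bm J_\star(\dot{\bm A},\dot{\bm\tau})=\bm G\bm V\dot{\bm A}+\bm D\diag(\dot{\bm\tau})\bm A^\star$, summing over snapshots gives
\begin{equation}\label{eq:info}
\norm{\bm J_\star(\dot{\bm A},\dot{\bm\tau})}_F^2\ge\lambda\,TE_{g'}\sum_ju_j^2\dot\tau_j^2 .
\end{equation}
The factor \eqref{eq:old} corresponds to the value $1-\frac23\rho_{g'}/\Delta$ for $\lambda$.

\section{Local Convergence of PGD Down to the Constant $1/2$}\label{sec:pgd}

\begin{theorem}[Stability for real PSFs]\label{thm:main}
Let $g$ be real, and suppose that $\delta=1-\frac12\rho_{g'}\Delta^{-1}>0$.
\begin{enumerate}
\item[(i)] The differential $\bm J_\star$ is injective, and $\lambda\ge\delta^4/64$.
\item[(ii)] If also $\Delta\ge7\rho_g$, then $\lambda\ge\delta$.
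\end{enumerate}
\end{theorem}

The bound in (ii) is the one that \eqref{eq:sieve} gives when the amplitudes are known. For an ideal low-pass PSF one has $\rho_{g'}=6\rho_g$, so its extra hypothesis reads $\Delta\ge\frac76\rho_{g'}$.

To apply the theorem to PGD, we use the following variant of the weighted error of~\cite{source}:
\[
\norm{(\dot{\bm A},\dot{\bm\tau})}_\star^2=TE_g\norm{\dot{\bm A}}_F^2+TE_{g'}\sum_ju_j^2\dot\tau_j^2,\qquad
\nu=u_{\min}\sqrt{TE_g},\qquad \eta_k=\frac{\norm{\bm\theta_k-\bm\theta^\star}_\star}{\nu}.
\]

\begin{corollary}[Local convergence of PGD]\label{cor:pgd}
Let $g$ be real and $\Delta>\frac12\max(\rho_g,\rho_{g'})$. Put
\[
\sigma=\frac13\sqrt{\lambda\Big(1-\frac{\rho_g}{2\Delta}\Big)},\qquad
C=4+\frac{2\sqrt{E_gE_{g''}(1+\rho_{g''}/\Delta)}}{E_{g'}},\qquad \zeta=\frac{\norm{\bm Z}_F}{\nu},
\]
where $\lambda$ is bounded below by Theorem~\ref{thm:main}. If $\eta_0\le\sigma/(2C)$ and $\zeta\le\sigma^2/(8C)$, then every preconditioner exists, $\eta_{k+1}\le(C\eta_k^2+2\zeta)/\sigma$, and $\limsup_k\eta_k\le4\zeta/\sigma$. Moreover,
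\begin{equation}\label{eq:error}
\limsup_{k\to\infty}\Big(\sum_ju_j^2|\tau_j^{(k)}-\tau_j^\star|^2\Big)^{1/2}\le\Big(1+\frac{24C\zeta}{\sigma^2}\Big)\frac{\norm{\bm Z}_F}{\sqrt{TE_{g'}\lambda}} .
\end{equation}
\end{corollary}

Without noise, the convergence is quadratic. The lower bounds on $\sigma$ do not depend on the number of spikes, the number of snapshots or the amplitudes. When $\Delta\ge7\rho_g$, the high-SNR factor in \eqref{eq:error} is at most $(TE_{g'}(1-\frac12\rho_{g'}\Delta^{-1}))^{-1/2}$.

\section{Optimality of the Separation Constant}\label{sec:lower}

The examples below satisfy their separation conditions with the larger parameter $\rho$, so they also apply to the setting of~\cite{varpro}. In each of them, $T=r$ and $N$ is large enough for $J_N$ to contain the spectrum of $g$.

\begin{theorem}[Limits for real PSFs]\label{thm:real}
Let $r\ge2$.
\begin{enumerate}
\item[(i)] For every $\xi\ge\frac12$ and $\varepsilon>0$, there are a real Schwartz PSF and $r$ locations with $\Delta\ge\xi\rho$, $\Delta\ge7\rho_g$ and
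\[
\lambda\le\frac{\norm{\bm D\bm1}^2}{rTE_{g'}}\le1-\frac1{2\xi}+\varepsilon .
\]
\item[(ii)] For every $0<\xi<\frac12$, there are a real Schwartz PSF and $r$ locations with $\Delta\ge\xi\rho$ such that $\bm J_\star$ has a non-trivial kernel for every $L$ and every $\bm A^\star$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main}(ii) and~\ref{thm:real}(i) together give, for every $\xi\ge\frac12$,
\[
\inf\big\{\lambda:\ g\text{ real},\ \Delta\ge\xi\rho_{g'},\ \Delta\ge7\rho_g\big\}=1-\frac1{2\xi}.
\]

This limit applies to every estimator. In example (i), set all amplitudes to $1$ and consider the two supports $\bm\tau^\star\pm t\bm1$ for small $t>0$. Both produce the observation $\mathcal A(\bm\theta^\star)$ with a noise of norm at most $t\sqrt L\norm{\bm D\bm1}$. Any estimate has weighted location error at least $t\sqrt{rL}$ for one of them. The ratio of error to noise is therefore at least $(TE_{g'}(1-\frac1{2\xi}+\varepsilon))^{-1/2}$, even if the amplitudes are known.

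\begin{theorem}[Complex PSFs]\label{thm:complex}
Allow $g$ to be complex.
\begin{enumerate}
\item[(i)] If $\Delta>\rho_{g'}$, then $\bm J_\star$ is injective and $\lambda>0$.
\item[(ii)] For every $r$, $L$ and $0<\xi<1$, there is an instance with a Schwartz PSF and $\Delta\ge\xi\rho$ in which $\bm J_\star$ is not injective and $\mathcal A$ is constant along a curve through $\bm\theta^\star$ that moves every spike.
\item[(iii)] For every $r$ and $\xi>0$, the infimum of $\lambda$ over instances with $\Delta\ge\xi\rho$ is $0$.
\end{enumerate}
\end{theorem}

For $\frac23<\xi<1$, example (ii) satisfies the separation condition of \cite[Theorem~1]{source}, yet its locations are not locally identifiable. That theorem should thus be read with $g$ real, an assumption that is explicit in~\cite{varpro}.

\section{Conclusion}\label{sec:conclusion}

For real PSFs, the separation constant $\frac23$ can be lowered to $\frac12$ and no further. When $\Delta\ge7\rho_g$, the same holds for the constant in the noise amplification factor. In that regime, not knowing the amplitudes costs nothing in the worst case at high SNR.

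One gap remains. For $\Delta<7\rho_g$, our lower bound on $\lambda$ is only $\delta^4/64$. It is positive on the range $\frac12\rho_{g'}<\Delta\le\frac23\rho_{g'}$ that \cite{source,varpro} exclude, but at larger separations it is weaker than the value behind \eqref{eq:old}. The constant $7$ is not optimized, and we do not know whether $\lambda\ge\delta$ holds for every real PSF.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $t_j$ be finitely many real numbers at mutual distances at least $1$. To a vector $\bm c$ associate $c(f)=\sum_jc_je^{-2i\pi ft_j}$. The inequality of Montgomery--Vaughan and Selberg~\cite{mv,vaaler} states that, for every bounded interval $I$,
\begin{equation}\label{eq:mv}
(|I|-1)\norm{\bm c}^2\le\int_I|c(f)|^2df\le(|I|+1)\norm{\bm c}^2 .
\end{equation}
For $I=(\alpha,\beta)$ with $0<\alpha<\beta$, and complex vectors $\bm a,\bm b$, put $B=\beta-\alpha$ and
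\[
Q_I=\int_{I\cup-I}\Big|b(f)+\frac{a(f)}f\Big|^2df .
\]
The next two lemmas are proved in Appendices~\ref{app:filter} and~\ref{app:minorant}.

\begin{lemma}\label{lem:filter}
$Q_I\ge\frac B{32}(1-B^{-1})_+^4\norm{\bm b}^2$.
\end{lemma}

\begin{lemma}\label{lem:minorant}
Let $q(f)=(1+\frac32f)^{-1}$ and $\Theta=2q+\frac72q^2-3q^3$. Then
\[
Q_I\ge2(B-1)\norm{\bm b}^2+2\Gamma_I\norm{\bm a}^2,\qquad
\Gamma_I=\int_I\frac{1-\Theta(f)}{f^2}\,df-\frac2{\beta^2}.
\]
\end{lemma}

Since $0<q\le1$ on $[0,\infty)$, we have
\begin{equation}\label{eq:Theta}
2q\le\Theta\le\tfrac{145}{48}\,q .
\end{equation}

\emph{From integrals to samples.}
Rescale time so that $\Delta=1$. We claim that both lemmas hold for the nodes $\tau_j^\star$ with $Q_I$ replaced by
\[
Q_I^T=\frac1T\sum_{f\in(I\cup-I)\cap\frac1T\mathbb Z}\Big|b(f)+\frac{a(f)}f\Big|^2 .
\]
Apply them on $(\alpha+\epsilon,\beta-\epsilon)$ to the nodes $\tau_j^\star+kT$, $0\le k<m$, with repeated coefficients, and divide by $m$. The integrand is multiplied by $\frac1m|\sum_{k<m}e^{-2i\pi fkT}|^2$. This Fej\'er kernel converges vaguely to $\frac1T$ times the counting measure on $\frac1T\mathbb Z$. The upper limit of the integral as $m\to\infty$ is therefore at most $Q_I^T$. Letting $\epsilon\to0$ proves the claim.

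\emph{Level sets.}
Let $v=4\pi^2f^2w$. It is even because $g$ is real. It is continuous on $J_N$ and vanishes at $0$ and outside $J_N$. For $s>0$, the components of $\{f>0:v(f)>s\}$ are intervals $(\alpha,\beta)$ with $\alpha>0$. Count these components and integrate over $s$ to obtain a measure $\mu$ on intervals. By the layer-cake and coarea formulas,
\begin{equation}\label{eq:layers}
v=\int\one_{I\cup-I}\,d\mu,\qquad \int B\,d\mu=\frac{E_{g'}}2,\qquad\int d\mu=\frac{\TV(v)}4 ,
\end{equation}
and the image of $\mu$ under $I\mapsto\beta$ is the negative variation $(dv)_-$ on $(0,\infty)$. The mean of $B$ under the normalized measure is $2/\rho_{g'}=1/(1-\delta)$. Dropping the sample at $f=0$ gives
\begin{equation}\label{eq:reduce}
\frac1T\norm{\bm G\bm V(-2i\pi\bm a)+\bm D\bm b}^2\ge\frac1T\sum_{f\in\Omega\setminus\{0\}}v(f)\Big|b(f)+\frac{a(f)}f\Big|^2=\int Q_I^T\,d\mu .
\end{equation}

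\emph{Part (i).}
The function $B(1-B^{-1})_+^4$ is convex, being the perspective of a convex function. By Lemma~\ref{lem:filter} and Jensen's inequality, \eqref{eq:reduce} is at least $E_{g'}\delta^4\norm{\bm b}^2/64$. Some level interval has length greater than $1\ge r/T$, so it contains $r$ consecutive samples at which $\widehat g\ne0$. Hence $\bm G\bm V$ is injective, and by \eqref{eq:info} so is $\bm J_\star$.

\emph{Part (ii).}
By \eqref{eq:layers}, $\int2(B-1)\,d\mu=E_{g'}\delta$. In view of Lemma~\ref{lem:minorant}, it suffices to show that $\int\Gamma_I\,d\mu\ge0$.

Put $W=\TV(w)/2$ and $R=1/\rho_g\ge7$. Then $0\le w\le W$ and $\int_0^\infty w=RW$. Since $q$ decreases,
\[
\int_0^\infty qw\le W\int_0^Rq=\tfrac23W\log(1+\tfrac32R).
\]
On $(0,\infty)$ we have $(dv)_-\le4\pi^2f^2(dw)_-$, so $\int\beta^{-2}d\mu\le4\pi^2W$. With \eqref{eq:Theta}, this gives
\[
\int\Gamma_I\,d\mu=4\pi^2\int_0^\infty(1-\Theta)w-2\int\beta^{-2}d\mu\ge4\pi^2W\Big(R-\tfrac{145}{72}\log(1+\tfrac32R)-2\Big).
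\]
The last bracket increases for $R\ge7$, and is positive at $R=7$ because $\log11.5<2.45$. \hfill$\square$

The same periodization and level-set decomposition, applied on the whole line to \eqref{eq:mv} and the weight $(2\pi f)^{2k}w$, prove \eqref{eq:sieve}.

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

We may assume $B>1$. Let $f_c=(\alpha+\beta)/2$, $y(f)=a(f)+fb(f)$ and $y_I=y\one_{I\cup-I}$. Then $Q_I\ge\norm{y_I}^2/\beta^2$. We bound $\norm{y_I}$ in two ways.

\emph{Annihilating filters.}
Write $\check\phi(t)=\int\phi(f)e^{2i\pi ft}df$. Let $\mathcal N$ be the closed subspace of all $\phi\in L_2(-\frac B2,\frac B2)$ with $\check\phi(t_j)=0$ for every $j$. For $\phi\in\mathcal N$, direct integration gives
\begin{equation}\label{eq:filter}
(\phi*y)(f)=-\frac1{2i\pi}\sum_jb_j\check\phi'(t_j)e^{-2i\pi ft_j}.
\end{equation}
In particular, the filter removes $\bm a$. Let $y_0=y\one_{(-\alpha,\alpha)}$ be the unobserved part of $y$ between the bands. Because $f_c=\beta-B/2$,
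\[
\phi*y_I=\phi*y-\phi*y_0\qquad\text{on }(-f_c,f_c).
\]
Because also $f_c=\alpha+B/2$, the function $\phi*y_0$ is supported in $[-f_c,f_c]$. Its inverse Fourier transform $\check\phi\,\check y_0$ vanishes at every $t_j$. Thus $\phi*y_0$ is orthogonal to \eqref{eq:filter} in $L_2(-f_c,f_c)$. Pythagoras' theorem and \eqref{eq:mv} yield
\begin{equation}\label{eq:pyth}
\norm{\phi*y_I}^2\ge\int_{-f_c}^{f_c}|\phi*y|^2\ge\frac{2f_c-1}{4\pi^2}\sum_j|b_j|^2|\check\phi'(t_j)|^2 .
\end{equation}

Sum \eqref{eq:pyth} over an orthonormal basis $(\phi_n)$ of $\mathcal N$. Bessel's inequality gives $\sum_n|\check\phi_n(t)|^2\le B$. By Plancherel's theorem, the left sides sum to at most $B\norm{y_I}^2$. On the right,
\[
\sum_n|\check\phi_n'(t_j)|^2=\sup_{\phi\in\mathcal N\setminus\{0\}}\frac{|\check\phi'(t_j)|^2}{\norm\phi^2}.
\]
Let $\epsilon=(B-1)/3$. By \eqref{eq:mv}, the Gram matrix of the exponentials on the centered interval of length $1+\epsilon$ has least eigenvalue at least $\epsilon$. So there is a function $\ell$ with spectrum in that interval such that $\ell(t_j)=1$, $\ell(t_k)=0$ for $k\ne j$, and $\norm\ell^2\le1/\epsilon$. The function $\check\phi(t)=\ell(t)\sin(2\pi\epsilon(t-t_j))$ defines an element of $\mathcal N$, and shows that the supremum is at least $4\pi^2\epsilon^3$. Hence
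\begin{equation}\label{eq:near}
\norm{y_I}^2\ge\frac{(2f_c-1)(B-1)^3}{27B}\norm{\bm b}^2 .
\end{equation}

\emph{Distant bands.}
On $\pm I$, write $y=(a\pm f_cb)+(f\mp f_c)b$. We have $|f\mp f_c|\le B/2$ there, and $\norm{\bm a+f_c\bm b}^2+\norm{\bm a-f_c\bm b}^2\ge2f_c^2\norm{\bm b}^2$. The triangle inequality, \eqref{eq:mv} and $B+1\le2B$ give
\begin{equation}\label{eq:far}
\norm{y_I}\ge\big(\sqrt{2(B-1)}\,f_c-B^{3/2}\big)\norm{\bm b}.
\end{equation}

\emph{Combining the bounds.}
Take $\norm{\bm b}=1$, and put $s=\beta/B\ge1$ and $\omega=1-1/B$. If $s\ge3/(2\sqrt\omega)$, then \eqref{eq:far} gives
\[
\frac{Q_I}{2B}\ge\Big(\sqrt\omega-\frac{\sqrt\omega/2+1/\sqrt2}{s}\Big)^2\ge\Big(\frac{2-\sqrt2}3\Big)^2\omega\ge\frac{\omega^4}{64}.
\]
If $1\le s\le3/(2\sqrt\omega)$, then $2s-2+\omega\ge\frac89\omega s^2$. Indeed, the difference is concave in $s$ and non-negative at both ends, since $3/\sqrt\omega+\omega\ge4$. Then \eqref{eq:near} gives
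\[
\frac{Q_I}{2B}\ge\frac{(2s-2+\omega)\,\omega^3}{54s^2}\ge\frac{\omega^4}{64}.
\]
This proves the lemma. \hfill$\square$

\section{Proof of Lemma~\ref{lem:minorant}}\label{app:minorant}

Suppose first that $B\le1$. For $f>0$, expanding shows that $(1-2q(f))(f+1)^2\le2f^2$. By \eqref{eq:Theta}, the integrand in $\Gamma_I$ is at most $2/(f+1)^2\le2/\beta^2$. So $\Gamma_I\le0$ and the lemma is trivial. From now on $B>1$.

\subsection{Beurling's Function}

Let $K(x)=(\sin\pi x/\pi x)^2$, and let $\psi_1(x)=\sum_{n\ge0}(x+n)^{-2}$ be the trigamma function. For $t>0$, put
\[
d(t)=t^2\psi_1(t)-t,\qquad d(-t)=1-d(t)=t-t^2\psi_1(t+1).
\]
Beurling's minorant of the unit step~\cite{vaaler} is the entire function of exponential type $2\pi$
\begin{equation}\label{eq:H}
H(x)=\frac{\sin^2\pi x}{\pi^2}\Big(\frac1x+\sum_{n\ge1}\frac1{(x-n)^2}\Big).
\end{equation}
For real $x\ne0$ it satisfies $H(x)=\one_{x>0}-K(x)d(x)$. We need the following property of its error term.

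\begin{lemma}\label{lem:phi}
We have $0<d<1$. The function $\varphi(y)=1/d(1/y)$, extended by $\varphi(0)=2$, is $C^2$. For all real $y$ and $y_0\ne0$,
\[
\varphi(y)-\varphi(y_0)-\varphi'(y_0)(y-y_0)\le\frac{3}{2|y_0|}(y-y_0)^2 .
\]
\end{lemma}

\begin{IEEEproof}
Let
\[
\Phi(u)=\frac{d}{du}\,\frac u{1-e^{-u}}=\int_0^1\frac{\vartheta e^u}{1-\vartheta+\vartheta e^u}\,d\vartheta .
\]
This is the distribution function of the sum of two independent standard logistic variables. Its density $\Phi'$ is even and log-concave, has a bounded derivative, and has maximum $\Phi'(0)=\frac16$. Integrate $\psi_1(t)=\int_0^\infty e^{-tu}\frac u{1-e^{-u}}du$ by parts and use $\Phi(-u)=1-\Phi(u)$. This gives
\[
F(y):=d(1/y)=\int_0^\infty e^{-s}\Phi(sy)\,ds .
\]
So $F$ is $C^2$ on $\mathbb R$, with $0<F<1$, $F(0)=\frac12$ and $0\le F'\le\frac16$. It is convex for $y<0$ and concave for $y>0$. We claim that
\begin{equation}\label{eq:phi}
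-1\le\varphi'\le0,\qquad\varphi''(y)\le2/|y| .
\end{equation}

For $y\ge0$, we have $|\varphi'|=F'/F^2\le\frac23$. For $y>0$, the function $y^2F'(y)=\int_0^\infty ue^{-u/y}\Phi'(u)\,du$ increases, so $-F''\le2F'/y$. Concavity gives $yF'\le F-\frac12\le F/2$. Therefore
\[
\varphi''=\frac{2F'^2}{F^3}-\frac{F''}{F^2}\le\frac{2|\varphi'|}y\Big(1+\frac{yF'}F\Big)\le\frac2y .
\]

For $y=-1/t<0$, write $\varphi(y)=\gamma(t)/t$, where
\[
\frac1{\gamma(t)}=1-t\psi_1(t+1)=\int_0^\infty e^{-tu}\Phi(-u)\,du .
\]
Then $\gamma''=\gamma\,(2m_1^2-m_2)$, where $m_1,m_2$ are the first two moments of the density on $[0,\infty)$ proportional to $e^{-tu}\Phi(-u)$. This density is log-concave, so its tail function $S$ is log-concave and $S(u+u')\le S(u)S(u')$. Integrating over $u,u'\ge0$ gives $m_2\le2m_1^2$. Hence $\gamma$ is convex. As $\gamma(0)=1$ and $\gamma'(0)=\pi^2/6$,
\begin{equation}\label{eq:gamma}
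\gamma(t)\ge1+\tfrac32t .
\end{equation}
Convexity also gives $\varphi'(y)=t\gamma'(t)-\gamma(t)\ge-1$. Since $F''\ge0$ and $\varphi\ge|y|$, we get $\varphi''\le2\varphi'^2/\varphi\le2/|y|$. This proves \eqref{eq:phi}.

Now $(\varphi'(y)-\varphi'(y_0))/(y-y_0)\le3/|y_0|$ for all $y\ne y_0$. If $|y-y_0|\ge|y_0|/3$, this follows from the first part of \eqref{eq:phi}, and otherwise from the second. Integration completes the proof.
\end{IEEEproof}

\subsection{A Matrix Minorant for One Band Edge}

Fix $x_0\ne0$, and put $h(x)=d(x)/x$ and $h_0=h(x_0)$. Define
\[
h_1(x)=\frac{h(x)-h_0}{x-x_0},\qquad h_2(x)=\frac{h_1(x)-h'(x_0)}{x-x_0},\qquad c(x_0)=\frac{3h_0^2}{2|x_0|},
\]
\[
\bm E(x)=\begin{bmatrix}xh_2(x)+c(x_0)&xh_1(x)\\ xh_1(x)&d(x)\end{bmatrix},
\]
extended by continuity at $x_0$. The matrix $\bm E$ is bounded on $\mathbb R\setminus\{0\}$.

It is also positive semidefinite. To see this, put $k(x)=1/h(x)=x\varphi(1/x)$, $y=1/x$ and $y_0=1/x_0$. Direct calculation and Lemma~\ref{lem:phi} give
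\begin{align*}
\frac{(xh_1)^2}{d}-xh_2
&=h_0^2\,x\,\frac{k(x)-k(x_0)-k'(x_0)(x-x_0)}{(x-x_0)^2}\\
&=\frac{h_0^2}{x_0^2}\cdot\frac{\varphi(y)-\varphi(y_0)-\varphi'(y_0)(y-y_0)}{(y-y_0)^2}\le c(x_0).
\end{align*}
Thus the Schur complement of the positive entry $d$ is non-negative.

Let $\chi(x)=\one_{x>0}-\one_{x_0>0}$, which vanishes near $x_0$. Let $\bm z(f)=(1/f,1)^\top$, and set
\[
\bm M_{x_0}(x)=\chi(x)\,\bm z(x-x_0)\bm z(x-x_0)^\top-K(x)\bm E(x).
\]
Put $H_0=H-\one_{x_0>0}=\chi-xKh$. The $(2,2)$, $(1,2)$ and $(1,1)$ entries of $\bm M_{x_0}$ are, respectively,
\[
H_0,\qquad\frac{H_0+xKh_0}{x-x_0},\qquad\frac{H_0+xK\,\big(h_0+h'(x_0)(x-x_0)\big)}{(x-x_0)^2}-c(x_0)K .
\]
The two numerators vanish at $x_0$ to first and second order. All three entries therefore extend to entire functions of type at most $2\pi$.

By the Paley--Wiener theorem, an integrable entire function of type at most $2\pi$ has a Fourier transform that vanishes outside $(-1,1)$. By Poisson summation, its integral is the sum of its values at the integers. The $(1,1)$ entry is integrable. At an integer $n\ne0$ it equals $\chi(n)/(n-x_0)^2$, read as $0$ if $n=x_0$. At $0$ it equals $\chi(0)/x_0^2-c(x_0)$, as one sees by taking the limit from the left, where $d\to0$. Consequently,
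\begin{equation}\label{eq:M11}
\int[\bm M_{-\alpha}]_{11}=\psi_1(\alpha+1)-c(-\alpha),\qquad
\int[\bm M_\beta]_{11}=-\psi_1(\beta)-c(\beta).
\end{equation}

\subsection{Combining the Edges and the Two Bands}

With $\bm S=\diag(-1,1)$, let
\[
\bm M(f)=\bm M_{-\alpha}(f-\alpha)+\bm S\bm M_\beta(\beta-f)\bm S .
\]
The two step functions add up to $\one_I$. Hence $\bm M(f)\preceq\one_I(f)\bm z(f)\bm z(f)^\top$ almost everywhere. The entries of $\bm M$ are integrable and have type at most $2\pi$. Since $d(x)+d(-x)=1$ and $\int K=1$, we have $\int M_{22}=B-1$.

Next we show that $\int M_{11}\ge\Gamma_I$. Put $P(f)=(1-q-\frac32q^2)/f$, so that $-f^2P'=1-\Theta$. By \eqref{eq:gamma}, $|h(-\alpha)|\le q(\alpha)$, and therefore
\[
\psi_1(\alpha+1)-c(-\alpha)=\frac{1-|h(-\alpha)|-\frac32h(-\alpha)^2}{\alpha}\ge P(\alpha).
\]
Since $\beta>1$, we have $d(\beta)\le d(1)=\pi^2/6-1<0.65$. Also $f^2(1/f-P)=(1-q)(q+\frac23)\le\frac{25}{36}$. Hence
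\[
\psi_1(\beta)+c(\beta)=\frac1\beta+\frac{d(\beta)}{\beta^2}+\frac{3d(\beta)^2}{2\beta^3}\le P(\beta)+\frac{\frac{25}{36}+0.65+\frac32(0.65)^2}{\beta^2}\le P(\beta)+\frac2{\beta^2}.
\]
By \eqref{eq:M11}, $\int M_{11}\ge P(\alpha)-P(\beta)-2/\beta^2=\Gamma_I$.

Apply the matrix inequality to the vector $(a(f),b(f))^\top$ and integrate. Terms from distinct nodes vanish because $|t_j-t_k|\ge1$. We obtain
\[
\int_I\Big|b+\frac af\Big|^2\ge(B-1)\norm{\bm b}^2+\Gamma_I\norm{\bm a}^2+2\Big(\int M_{12}\Big)\operatorname{Re}\langle\bm a,\bm b\rangle .
\]
The integral over $-I$ equals the integral over $I$ for the nodes $-t_j$ and the coefficients $(-\bm a,\bm b)$. When the two bounds are added, the cross terms cancel. This proves Lemma~\ref{lem:minorant}. \hfill$\square$

\section{Proof of Corollary~\ref{cor:pgd}}

Given Theorem~\ref{thm:main}, this is the usual Gauss--Newton argument.

\emph{Conditioning.}
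Let $\bm y=\bm G\bm V\bm a+\bm D\bm b$. By definition, $TE_{g'}\norm{\bm b}^2\le\norm{\bm y}^2/\lambda$. By \eqref{eq:sieve}, $\norm{\bm D}^2\le2TE_{g'}$ and $\lambda\le2$, so
\[
TE_g\Big(1-\frac{\rho_g}{2\Delta}\Big)\norm{\bm a}^2\le\big(\norm{\bm y}+\norm{\bm D\bm b}\big)^2\le\frac8\lambda\norm{\bm y}^2 .
\]
Summing over snapshots gives $\norm{\bm J_\star\dot{\bm\theta}}_F\ge\sigma\norm{\dot{\bm\theta}}_\star$.

\emph{Smoothness.}
From $w\le\rho_gE_g/2$ we get $\int f^2w\ge E_g/(3\rho_g^2)$, and hence $\sqrt{E_g/E_{g'}}\le\sqrt3\Delta/\pi$. In the ball $\norm{\bm\theta-\bm\theta^\star}_\star\le\nu/3$, each location thus moves by less than $\Delta/4$. The separation stays at least $\Delta/2$, and the rows of $\bm A$ have norms at most $2u_j$. The second differential of $\mathcal A$ in the directions $\dot{\bm\theta},\dot{\bm\theta}'$ is
\[
\bm D_{\bm\tau}\diag(\dot{\bm\tau})\dot{\bm A}'+\bm D_{\bm\tau}\diag(\dot{\bm\tau}')\dot{\bm A}+\bm G\bm\Lambda^2\bm V_{\bm\tau}\diag(\dot{\bm\tau})\diag(\dot{\bm\tau}')\bm A .
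\]
We have $\norm{\dot{\bm\tau}}_\infty\le\norm{\dot{\bm\theta}}_\star/(u_{\min}\sqrt{TE_{g'}})$. By \eqref{eq:sieve} at separation $\Delta/2$, the second differential has norm at most $C\norm{\dot{\bm\theta}}_\star\norm{\dot{\bm\theta}'}_\star/\nu$ on this ball.

\emph{Iteration.}
Suppose that $\eta_k\le\sigma/(2C)$, which is less than $\frac13$. Then $\bm J_k-\bm J_\star$ has norm at most $C\eta_k\le\sigma/2$, so $\bm J_k$ is injective. By \eqref{eq:pgd}, $\bm J_k(\bm\theta_{k+1}-\bm\theta^\star)$ is the orthogonal projection onto the range of $\bm J_k$ of the sum of $\bm Z$ and a Taylor remainder. The remainder has norm at most $C\nu\eta_k^2/2$. Therefore
\begin{equation}\label{eq:rec}
\sigma\eta_{k+1}\le\nu^{-1}\norm{\bm J_\star(\bm\theta_{k+1}-\bm\theta^\star)}_F\le\zeta+\tfrac C2\eta_k^2+C\eta_k\eta_{k+1}.
\end{equation}
This gives $\eta_{k+1}\le(C\eta_k^2+2\zeta)/\sigma\le\sigma/(2C)$, which closes the induction. It also gives $\eta_{k+1}\le\eta_k/2+2\zeta/\sigma$, so $\limsup_k\eta_k\le4\zeta/\sigma$. Inserting this in the right side of \eqref{eq:rec} and using \eqref{eq:info} yields \eqref{eq:error}. \hfill$\square$

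\section{Proofs of Theorems~\ref{thm:real} and~\ref{thm:complex}}

Call $s$ a \emph{bump} if $s\ge0$ is unimodal with maximum $1$ and $\sqrt s$ is smooth with compact support. Then $\TV(s)=2$. In each example we specify $w$ and take $\widehat g=\sqrt w$. The PSF is a Schwartz function, and it is real when $w$ is even. We take $T=r$, write $v=4\pi^2f^2w$, and let $p$ be a large integer. For the locations $\tau^\star_j=j$ we have $\Delta=1$ and
\begin{equation}\label{eq:comb}
[\bm V\bm1]_f=r\,\one_{\mathbb Z}(f),\qquad f\in\Omega .
\end{equation}

\emph{Theorem~\ref{thm:real}(i).}
Choose $\xi'>\xi$, and write $2\xi'=m+\vartheta$ with an integer $m\ge1$ and $0\le\vartheta<1$. Choose a bump
\[
s\le(1-\vartheta)\one_{(0,m)}+\vartheta\one_{(0,m+1)}\qquad\text{with}\qquad\int s>2\xi .
\]
Then $\sum_{n\in\mathbb Z}s(n)\le2\xi'-1$. Choose also an even bump $s_1$ with $\int s_1>2\max(7,\xi)$. Let $\tau_j^\star=j$ and
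\[
w(f)=\frac{s(|f|-p)}{4\pi^2f^2}+\frac{s_1(f)}p .
\]
For large $p$, the two terms have disjoint supports. The second dominates the integral and the variation of $w$, while the first dominates those of $f^2w$ and $f^4w$. As $p\to\infty$, we thus have $\rho_g\to2/\int s_1$ and $\rho_{g'},\rho_{g''}\to2/\int s$. Both separation conditions hold for large $p$. By \eqref{eq:comb},
\[
\lambda\le\frac{\norm{\bm D\bm1}^2}{rTE_{g'}}=\frac{\sum_nv(n)}{\int v}\longrightarrow\frac{\sum_ns(n)}{\int s}\le\frac{2\xi'-1}{2\xi}.
\]
Taking $\xi'$ close to $\xi$ proves the claim.

\emph{Theorem~\ref{thm:real}(ii).}
Let $s$ be a bump supported in $[0,1]$ with $\int s>2\xi$, and let $v(f)=s(|f|-p)$. Then $\rho\to2/\int s$ as $p\to\infty$. The only samples at which $\widehat g$ can be non-zero are $\pm(p+l/r)$ with $1\le l<r$.

Take $\tau_r^\star=0$ and $\tau_j^\star=j+\phi_j/(2\pi p)$ for $j<r$. We look for real $c_j,\phi_j$ such that
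\begin{equation}\label{eq:span}
\sum_{j<r}c_je^{-2i\pi f\tau_j^\star}=\frac{if}p
\end{equation}
at these samples. By conjugation, it suffices to treat the positive ones. With $\epsilon=1/(rp)$, the equations read
\[
\sum_{j<r}c_je^{-i\phi_j(1+l\epsilon)}e^{-2i\pi lj/r}=i(1+l\epsilon),\qquad1\le l<r .
\]
At $\epsilon=0$ they are solved by $c_j=1$ and $\phi_j=\pi/2$. There, the left side is the polar coordinate map $(c_j,\phi_j)\mapsto c_je^{-i\phi_j}$ followed by the invertible matrix $[e^{-2i\pi lj/r}]_{1\le l,j<r}$. By the implicit function theorem, a nearby solution exists for all large $p$. Then $\Delta\to1$, so $\Delta\ge\xi\rho$ for large $p$.

By \eqref{eq:span}, the last column of $\bm D$ lies in the range of $\bm G\bm V$. To first order, a displacement of the last spike can therefore be cancelled by a change of amplitudes in each snapshot. So $\bm J_\star$ has a non-trivial kernel for every $\bm A^\star$. \hfill$\square$

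\emph{Theorem~\ref{thm:complex}(i).}
As in \eqref{eq:layers}, the level intervals of $v$ on the whole line have mean length $2/\rho_{g'}>2/\Delta\ge2r/T$. One of them contains $2r$ consecutive samples. On these rows, $[\bm G\bm V,\bm D]$ is a confluent Vandermonde matrix with distinct nodes, up to invertible row scalings and column operations. It therefore has full column rank.

\emph{Theorem~\ref{thm:complex}(ii) and (iii).}
Let $m>2\xi$ be an integer, and let $s$ be a bump supported in $[0,m]$ with $\int s>2\xi$. Take $v(f)=s(f-p)$ and $\tau_j^\star=j$. Then $\Delta\ge\xi\rho$ for large $p$. Choosing $\bm b=\bm1$ and $\bm a=2i\pi(p+1)\bm1$ in \eqref{eq:lambda} gives, by \eqref{eq:comb},
\[
\lambda\le\frac1{\int s}\sum_{n=1}^{m-1}s(n)\Big(\frac{n-1}{p+n}\Big)^2 .
\]
This tends to $0$ as $p\to\infty$, which proves (iii).

If $\xi<1$, take $m=2$ and set all amplitudes to $1$. The noiseless data are then supported on the single frequency $p+1$. They are constant along the curve $t\mapsto(e^{2i\pi(p+1)t}\bm A^\star,\bm\tau^\star+t\bm1)$, whose tangent at $t=0$ lies in the kernel of $\bm J_\star$. This proves (ii). \hfill$\square$

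\end{document}
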